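# Extremal behaviour of the sample halfspace depth: exact consistency thresholds and convergence rates for every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ratio of the empirical to the population halfspace depth at a point that moves to infinity along a ray as the sample grows. Singha, Kratz and Vadlamani proved that this ratio tends to one under a sufficient condition involving Alexander's capacity function. We remove the capacity function and give necessary and sufficient conditions for convergence, in probability and almost surely, valid for every distribution on $\mathbb R^d$. We also find the exact almost sure rate, whose constant depends neither on the distribution nor on the dimension. The main tool is a local Dvoretzky–Kiefer–Wolfowitz inequality for the depth along a line, of optimal order in the sample size, the depth level and the dimension.

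## 1 Introduction

The halfspace depth of Tukey (1975) orders the points of $\mathbb R^d$ from the centre of a distribution outwards, and its decay along rays describes the tails. To read this decay from data, one must know how far out the empirical depth remains accurate. Additive error bounds (Donoho and Gasko, 1992; Burr and Fabrizio, 2017) do not settle this, since both depths are small in the tails. The relevant quantity is their ratio.

The central result on depth of Singha, Kratz and Vadlamani (2023), their Theorem 3.5, concerns this ratio at points $t_nx$ with $t_n\to\infty$. It gives almost sure convergence to one if the population depth $p_n$ of $t_nx$ exceeds a level $\gamma_n$ such that $n\gamma_n$ dominates both $\log\log n$ and $\log g(\gamma_n)$. Here $g$ is the capacity function of Alexander (1987). The capacity condition remains in their later work (Singha et al., 2025, Theorem 3.1). It depends on the unknown distribution, and can force $np_n/\log n\to\infty$.

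Sharper statements are known in special cases. In dimension one the question concerns the tail empirical process (Kiefer, 1972; Wellner, 1978). For a class of regularly varying distributions, Einmahl, Li and Liu (2015, Remark 5) obtain uniform convergence in probability above any level $\gamma_n$ with $n\gamma_n\to\infty$.

For arbitrary distributions, Vapnik–Chervonenkis theory gives an error of order $\sqrt{dp\log(1/p)/n}$ at a point of small depth $p$ (Li, Long and Srinivasan, 2001). In the setting of classification, Kontorovich and Larsen (2026) show that this logarithm cannot be removed from uniform deviations over affine halfspaces. They remove it for planar halfspaces through a fixed point. The closest logarithm-free result on depth in general dimension that we know of is due to Hayakawa, Lyons and Oberhauser (2023): if $np\ge 3d$, the empirical depth is *positive* with probability greater than $1-2^{-d}$.

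Our main result, Theorem 3.3, holds for every distribution and has three parts.

- The ratio tends to one in probability if and only if $np_n\to\infty$.
- It does so almost surely if and only if $(p_n)$ satisfies an explicit series condition, weaker than $np_n/\log\log n\to\infty$.
- If $np_n/\log\log n\to\infty$ and $(t_n)$ is nondecreasing, the exact almost sure rate is $\sqrt{2\log\log n/(np_n)}$.

These conclusions can hold when the ratios $P_n(H)/P(H)$ do not converge uniformly over halfspaces, so we work directly with the minimum that defines the depth. We approximate the empirically optimal halfspace *from one side* by a chain of random halfspaces, obtained from nearest points of random convex hulls. A lifting to $\mathbb R^{d+1}$ then makes the estimate uniform along a line. Nearest points were used by Hayakawa et al. (2023), and by Bousquet et al. (2020) to remove a logarithm in noiseless classification. Other borrowed ideas are credited where they are used. We do not treat geometric quantiles, the other subject of Singha et al. (2023).

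*Notation.* Throughout, $X_1,X_2,\dots$ are i.i.d. with an arbitrary Borel law $P$ on $\mathbb R^d$, and $P_n$ is the empirical measure of $S_n=\{X_1,\dots,X_n\}$. Point sets are counted with multiplicity, and $+$ denotes their union. We write $\mathbb P,\mathbb E$ for probability and expectation, and $u\wedge v=\min(u,v)$. The constants $C,C_0,C_1,\dots$ are absolute. Suprema of jointly Borel functions over a line are universally measurable, and we take probability spaces to be complete.

*Structure of the paper.* Section 2 recalls the definitions and the theorem to be improved. Section 3 states the results and illustrates their sharpness. The proofs are in Section 4, and Section 5 concludes.

## 2 Halfspace depth

### 2.1 State of the art: definitions and properties

**Definition 2.1 (Tukey, 1975).** Let $\mathcal H_y$ be the set of closed halfspaces containing $y$. The depth of $y$ for a probability measure $Q$, and its depth count in a finite point set $S$, are
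$$HD(y,Q)=\inf_{H\in\mathcal H_y}Q(H),\qquad D_S(y)=\min_{H\in\mathcal H_y}\#(S\cap H).$$
We write $D_n(y)=D_{S_n}(y)=n\,HD(y,P_n)$.

**Properties 2.2.**

1. Adding one point to $S$ increases $D_S(y)$ by $0$ or $1$, and $D_{S+S'}\ge D_S+D_{S'}$.
2. The map $Q\mapsto HD(y,Q)$ is concave, and $\mathbb E\,HD(y,P_n)\le HD(y,P)$.
3. For $x\neq0$, the function $t\mapsto HD(tx,P)$ tends to $0$ as $t\to\infty$ and is eventually nonincreasing.
4. Almost surely, $\sup_y|HD(y,P_n)-HD(y,P)|\to0$.

The first two properties follow from the definition. For the third, note that $HD(tx,P)\le \mathbb P(\langle X_1,x\rangle\ge t\|x\|^2)$. Moreover, the depth on a segment is at least the smaller of the depths at its endpoints, because a halfspace meeting the segment contains an endpoint. The fourth follows from the Glivenko–Cantelli theorem for halfspaces (Donoho and Gasko, 1992).

### 2.2 Ratio consistency under a capacity condition

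The capacity function $g(\gamma)$ is essentially the mass of the union of all halfspaces of mass at most $\gamma$, divided by $\gamma$.

**Theorem 2.3 (Singha et al., 2023, Theorem 3.5).** *Let $x\ne0$ and $t_n\to\infty$. Suppose that $HD(t_nx,P)>\gamma_n$ for large $n$, where*
$$\log g(\gamma_n)=o(n\gamma_n)\quad\text{and}\quad\log\log n=o(n\gamma_n).\tag{C1}$$
*Then $HD(t_nx,P_n)/HD(t_nx,P)\to1$ almost surely.*

## 3 Sample version and applications

### 3.1 Empirical halfspace depth along a line

We begin with a finite-sample estimate. For an affine line $L\subset\mathbb R^d$ and a level $a>0$, put
$$\Delta_n(a)=\sup_{y\in L}\big|HD(y,P_n)\wedge a-HD(y,P)\wedge a\big|.$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d,P,L,n,a$ and all $r\ge0$,*
$$\mathbb P\Big(n\Delta_n(a)>C\sqrt{dna}+r\Big)\le4\exp\Big(-\frac{r^2}{2(na+r/3)}\Big),\tag{3.1}$$
*and $\mathbb E\Delta_n(a)\le C\sqrt{da/n}$. Moreover, for every $y\in\mathbb R^d$,*
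$$\mathbb E\big|HD(y,P_n)-HD(y,P)\big|\le2C\sqrt{\frac{d\,HD(y,P)}{n}}.\tag{3.2}$$

We replace (C1) by the following condition on a positive sequence $(\gamma_n)$. It has the form of Prokhorov's criterion for the strong law:
$$\sum_{j\ge0}e^{-\varepsilon\kappa_j}<\infty\ \text{ for every }\varepsilon>0,\qquad\text{where }\ \kappa_j=\min_{2^j\le n<2^{j+1}}n\gamma_n.\tag{S}$$
Condition (S) holds if $\log\log n=o(n\gamma_n)$, and fails if $n\gamma_n=O(\log\log n)$.

**Theorem 3.2.** *If $(\gamma_n)$ satisfies (S), then for every $P$ and every line $L$,*
$$\sup\Big\{\Big|\frac{HD(y,P_n)}{HD(y,P)}-1\Big|:\ y\in L,\ HD(y,P)\ge\gamma_n\Big\}\longrightarrow0\quad\text{a.s.},$$
*where an empty supremum is $0$.*

This already strengthens Theorem 2.3. Our main result shows that (S) cannot be weakened for any distribution, and identifies the rate.

**Theorem 3.3.** *Let $P$ be any probability measure on $\mathbb R^d$, let $x\ne0$ and $t_n\to\infty$, and suppose that $p_n=HD(t_nx,P)>0$. Put $\rho_n=HD(t_nx,P_n)/p_n$.*

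*(i) $\rho_n\to1$ in probability if and only if $np_n\to\infty$.*

*(ii) $\rho_n\to1$ almost surely if and only if $(p_n)$ satisfies (S). Otherwise $\mathbb P(\rho_n\to1)=0$.*

*(iii) If $(t_n)$ is nondecreasing and $np_n/\log\log n\to\infty$, then*
$$\limsup_{n\to\infty}\sqrt{\frac{np_n}{2\log\log n}}\;|\rho_n-1|=1\quad\text{a.s.}$$

### 3.2 Illustration and discussion

**Example 3.4 (Heavy and light tails).** Suppose that $HD(tx,P)/V(t)\to\ell\in(0,\infty)$, as in the regularly varying setting of He and Einmahl (2017). Condition (S) is unaffected by constant factors. Hence $HD(t_nx,P_n)/V(t_n)\to\ell$ almost surely if and only if $(V(t_n))$ satisfies (S). This gives the exact range of validity of Theorem 3.8 of Singha et al. (2023).

For the standard Gaussian law and $\|x\|=1$, write $t_n^2=2\log n-\log\log n-2b_n$ with $b_n=o(\log n)$. Then $np_n\sim e^{b_n}/\sqrt{4\pi}$. The ratio is therefore consistent in probability exactly when $b_n\to\infty$. It is strongly consistent if $b_n-\log\log\log n\to\infty$, and is not if this difference is bounded above.

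**Example 3.5 (Large capacity).** Let $X_1=(U,W)\in\mathbb R^3$, with $U$ uniform on the unit circle and $W$ an independent standard normal variable. Take $x=(0,0,1)$. Every point $tx$ has positive depth, being interior to the convex hull of the support. The halfspaces of mass at most $\gamma$ cover the support, so $g(\gamma)=1/\gamma$, and (C1) requires $np_n/\log n\to\infty$. By Theorem 3.3, $np_n/\log\log n\to\infty$ suffices.

**Example 3.6 (A line cannot be replaced by a plane).** Let $P$ be uniform on the unit circle of $\mathbb R^2$, and let $\gamma_n=\log n/(2n)$ for $n\ge2$, which satisfies (S). The largest of $n$ uniform spacings is asymptotic to $\log n/n$ in probability. So, with probability tending to one, some closed arc of mass $\gamma_n$ contains no observation. The midpoint of its chord has depth $\gamma_n$ and empirical depth $0$.

**Example 3.7 (The order in (3.2) is optimal).** Let $d\ge2$ and $0<p\le1/2$. Put mass $p/(d-1)$ at each of $\pm e_1,\dots,\pm e_{d-1}$, and the remaining mass at $e_d$. Every $Q$ carried by these points satisfies
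$$HD(0,Q)=\sum_{j<d}Q\{e_j\}\wedge Q\{-e_j\}.$$
Thus $HD(0,P)=p$ and $np-\mathbb ED_n(0)=\frac{d-1}2\mathbb E|Y|$, where $Y=nP_n\{e_1\}-nP_n\{-e_1\}$. With $v=\mathbb EY^2=2np/(d-1)$ we have $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v/\sqrt{1+3v}\ge\frac12(v\wedge\sqrt v)$, and so
$$p-\mathbb E\,HD(0,P_n)\ge\tfrac14\big(p\wedge\sqrt{dp/n}\big).$$
The left side of (3.2) never exceeds $2p$. The worst-case mean error at depth $p$ therefore has exact order $p\wedge\sqrt{dp/n}$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Steps 1 to 3 show that deleting a random half of a finite point set nearly halves its depth counts. Step 4 iterates this estimate, and Steps 5 and 6 turn it into a tail bound.

#### Step 1. Random one-sided approximation

Let $(v_i)_{i\in I}$ be a finite family in $\mathbb R^q$. Call $R\subset I$ *separated* if $0\notin\operatorname{conv}\{v_i:i\in R\}$. Call $A\subset I$ a *cut* if $I\setminus A$ is separated. Equivalently, $A\supset\{i:\varphi(v_i)\le0\}$ for some linear functional $\varphi$.

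Put $V(\emptyset)=I$. For a nonempty separated $R$, let $w$ be the point of $\operatorname{conv}\{v_i:i\in R\}$ nearest to $0$, and put
$$V(R)=\{i\in I:\langle v_i,w\rangle<\|w\|^2\}.$$
Every separated $R$ has the following properties.

- **(a)** $V(R)$ is a cut disjoint from $R$.
- **(b)** If $R\subset R'\subset I\setminus V(R)$, then $R'$ is separated and $V(R')=V(R)$.
- **(c)** $R$ has a subset $R_0$, called a *basis*, with $|R_0|\le q$ and $V(R_0)=V(R)$.

Indeed, the halfspace $\{v:\langle v,w\rangle\ge\|w\|^2\}$ contains $v_i$ for all $i\in R$, and $w$ is its point nearest to $0$. This gives (a) and (b). Carathéodory's theorem in the boundary hyperplane gives (c). The case $R=\emptyset$ is trivial.

For $\beta>0$, let $R_\beta$ contain each index independently with probability $1-e^{-\beta}$. For cuts $A,B$ define
$$K_\beta(B,A)=\mathbb P\big(V(R_\beta\setminus B)=A\big),\qquad\pi_\beta(A)=K_\beta(A,A).$$
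Then $K_\beta$ is a Markov kernel on the set of cuts. Part (i) of the next lemma is a form of the sampling lemma of Gärtner and Welzl (2001). Part (iii) follows the counting method of Clarkson and Shor (1989) and Matoušek (1995).

**Lemma 4.1.** *For every cut $B$ and all $0<\alpha\le\beta$:*

*(i) $\sum_AK_\beta(B,A)\,|A\setminus B|\le q/\beta$;*

*(ii) $K_\beta(B,A)\le\pi_\beta(A)$ for every cut $A$;*

*(iii) $\sum_A\pi_\beta(A)e^{-\alpha|A|}\le(\beta/\alpha)^q$.*

*Proof.* (i) For $i\notin B$, the event $E_i=\{i\in V(R_\beta\setminus(B\cup\{i\}))\}$ is independent of $\{i\in R_\beta\}$. If both occur, then (a) and (b) force $i$ to lie in every basis of $R_\beta\setminus B$. Hence $(1-e^{-\beta})\sum_{i\notin B}\mathbb P(E_i)\le q$. On the other hand, $i\in V(R_\beta\setminus B)$ exactly when $E_i$ occurs and $i\notin R_\beta$. The sum in (i) therefore equals $e^{-\beta}\sum_{i\notin B}\mathbb P(E_i)\le q/(e^\beta-1)\le q/\beta$.

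(ii) If $V(R_\beta\setminus B)=A$, then $R_\beta\setminus B\subset R_\beta\setminus A\subset I\setminus A$ by (a). So $V(R_\beta\setminus A)=A$ by (b).

(iii) Obtain $R_\alpha$ from $R_\beta$ by keeping each element independently with probability $(1-e^{-\alpha})/(1-e^{-\beta})\ge\alpha/\beta$. If $V(R_\beta\setminus A)=A$ and a basis of $R_\beta\setminus A$ is kept, then $V(R_\alpha\setminus A)=A$ by (b). Thus $\pi_\alpha(A)\ge(\alpha/\beta)^q\pi_\beta(A)$. Since $R_\alpha\cap A$ and $R_\alpha\setminus A$ are independent,
$$e^{-\alpha|A|}\pi_\alpha(A)=\mathbb P\big(R_\alpha\text{ is separated and }V(R_\alpha)=A\big).$$
These probabilities sum to at most one. ∎

#### Step 2. Halving the smallest cut

Let $(\sigma_i)_{i\in I}$ be independent fair signs, and write $\sigma(A)=\sum_{i\in A}\sigma_i$. The following proof uses chaining with random links, in the spirit of Audibert and Bousquet (2007) and Asadi, Abbe and Verdú (2018).

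**Lemma 4.2.** *Let $m$ be the smallest size of a cut, and let*
$$Z=\max_{A\text{ cut}}\big(m-|A|-\sigma(A)\big).$$
*Then $\mathbb EZ\le C_0\sqrt{qm}$.*

*Proof.* Since $|A|+\sigma(A)\ge0$, we have $Z\le m$. We may therefore assume $m>q$. Put $b=\sqrt{qm}<m$, $\varepsilon_j=4^{-j}m$ and $\beta_j=q/\varepsilon_j$. Let $J\ge1$ be the least integer with $\varepsilon_J\le b$, so that $b<4\varepsilon_j$ for $j\le J$.

Let $A_{J+1}$ be a cut attaining $Z$. For $j=J,\dots,1$ in turn, draw $A_j$ from $K_{\beta_j}(A_{j+1},\cdot)$, using fresh randomness. Let $A_0$ be a deterministic cut of size $m$. By Lemma 4.1(i), and trivially for $j=0$,
$$\mathbb E|A_j\setminus A_{j+1}|\le\varepsilon_j\qquad(0\le j\le J).\tag{4.1}$$
Define $\xi\ge0$ by $\mathbb E|A_J|=m+\xi b$. Summing (4.1) gives
$$m\le\mathbb E|A_j|\le m+\xi b+\tfrac43\varepsilon_j\qquad(1\le j\le J).$$
In particular $\mathbb E|A_j|\le M:=m(\xi+\frac43)$ for $0\le j\le J$. Also, for $1\le j\le J$,
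$$\mathbb E|A_j\triangle A_{j-1}|=\mathbb E|A_j|-\mathbb E|A_{j-1}|+2\,\mathbb E|A_{j-1}\setminus A_j|\le(4\xi+10)\varepsilon_j.\tag{4.2}$$

Put $\mu_0=\delta_{A_0}$, $\mu_j=\pi_{\beta_j}$ for $j\ge1$, and $\alpha=q/M$. Then $\sum_A\mu_j(A)e^{-\alpha|A|}\le(M/\varepsilon_j)^q$, by Lemma 4.1(iii) for $j\ge1$ and trivially for $j=0$. Fix $1\le j\le J$. By Lemma 4.1(ii),
$$\mathbb P(A_j=A,\ A_{j-1}=A'\mid\sigma)\le\mu_j(A)\mu_{j-1}(A').$$
For $\lambda>0$ set
$$\Phi(A,A')=\lambda\big(\sigma(A')-\sigma(A)\big)-\tfrac{\lambda^2}2|A\triangle A'|-\alpha|A|-\alpha|A'|.$$
For deterministic $A,A'$, the inequality $\cosh\lambda\le e^{\lambda^2/2}$ gives $\mathbb Ee^{\Phi(A,A')}\le e^{-\alpha|A|-\alpha|A'|}$. Therefore
$$\mathbb Ee^{\Phi(A_j,A_{j-1})}\le\sum_{A,A'}\mu_j(A)\mu_{j-1}(A')\,\mathbb Ee^{\Phi(A,A')}\le(M/\varepsilon_j)^{2q}.$$
Jensen's inequality, (4.2) and $\alpha M=q$ now yield
$$\lambda\,\mathbb E[\sigma(A_{j-1})-\sigma(A_j)]\le\tfrac{\lambda^2}2(4\xi+10)\varepsilon_j+2q\log(eM/\varepsilon_j).$$
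Optimising over $\lambda$, we get
$$\mathbb E[\sigma(A_{j-1})-\sigma(A_j)]\le2b\,2^{-j}\sqrt{(4\xi+10)\big(1+j\log4+\log(\xi+\tfrac43)\big)}.$$
Sum over $j$, using $\mathbb E\sigma(A_0)=0$, the concavity of the square root, and $\sum_{j\ge1}j2^{-j}=2$. This gives
$$-\mathbb E\sigma(A_J)\le2b\sqrt{(4\xi+10)\log\big(16e(\xi+\tfrac43)\big)}.$$

Finally, $|A|+\sigma(A)=\sum_{i\in A}(1+\sigma_i)$ has summands in $[0,2]$. Hence $Z\le m-|A_J|-\sigma(A_J)+2|A_J\setminus A_{J+1}|$, and
$$\mathbb EZ\le b\Big[2-\xi+2\sqrt{(4\xi+10)\log\big(16e(\xi+\tfrac43)\big)}\Big].$$
The bracket is continuous in $\xi\ge0$ and tends to $-\infty$. It is thus bounded above by an absolute constant. ∎

#### Step 3. Halving along a line

**Lemma 4.3.** *Let $S=\{z_1,\dots,z_N\}\subset\mathbb R^d$, and split it into $S^+$ and $S^-$ by independent fair signs. For every line $L$ and every real $m>0$,*
$$\mathbb E\sup_{y\in L}\big|(2D_{S^+}(y))\wedge m-D_S(y)\wedge m\big|\le C_1\sqrt{dm}.$$

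*Proof.* The claim is trivial for $m\le1$, and the left side is nondecreasing in $m$. So it suffices to treat integer $m$. After a translation, $L=\{tx:t\in\mathbb R\}$. Let $L_t=\{sx:s\ge t\}$, and put
$$f_S(t)=\min\{\#(S\cap H):H\text{ a closed halfspace},\ H\supset L_t\}.$$
A halfspace contains $tx$ if and only if it contains one of the two rays of $L$ starting there. So $D_S(tx)$ is the minimum of $f_S(t)$ and its analogue for the opposite ray. It is therefore enough to prove the bound with $f$ in place of $D$.

The function $f_S$ is nonincreasing and vanishes for large $t$. Put
$$T^\pm=\sup_t\big(f_S(t)\wedge m-2f_{S^\pm}(t)\big)\ge0.$$
Since $f_{S^+}+f_{S^-}\le f_S$, we have $2f_{S^+}-f_S\le T^-$ wherever $f_S\le m$. It follows that
$$\sup_t|(2f_{S^+}(t))\wedge m-f_S(t)\wedge m|\le T^++T^-.$$
By symmetry, it remains to bound $\mathbb ET^+$. Replacing $m$ by $m\wedge\max f_S$ leaves $T^+$ unchanged, and $T^+=0$ if $f_S\equiv0$. So assume $1\le m\le\max f_S$.

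We use the following perturbation. Suppose that $H=\{h_0\le0\}\supset L_t$, with $h_0$ affine. For small $\delta>0$, the affine function
$$h(z)=h_0(z)-\delta\big(1+\langle z-tx,x\rangle\big)\tag{4.3}$$
is positive on $S\setminus H$, negative on $L_t$, and strictly decreasing in the direction $x$. In particular, $f_S$ is left-continuous. We can therefore define $s_1\ge\dots\ge s_m$ by $s_l=\max\{t:f_S(t)\ge l\}$. Then
$$\#\{l:s_l<t\}=m-f_S(t)\wedge m.\tag{4.4}$$

Consider in $\mathbb R^{d+1}$ the family consisting of

- the *data* $(z_i,1)$, for $1\le i\le N$;
- the *markers* $-(s_lx,1)$, for $1\le l\le m$;
- $m$ copies of $-(x,0)$.

*Every cut of this family has size at least $m$.* Let $\varphi$ be a linear functional, and put $h(z)=\varphi(z,1)$. If $\varphi(x,0)\ge0$, then $\varphi\le0$ on the $m$ copies of $-(x,0)$. Otherwise $h$ is strictly decreasing in the direction $x$. Then the indices $l$ with $h(s_lx)<0$ are $1,\dots,l^*$, for some $0\le l^*\le m$, and $\varphi\le0$ on the other $m-l^*$ markers. If $l^*\ge1$, the halfspace $\{h\le0\}$ contains $L_{s_{l^*}}$, so it contains at least $l^*$ points of $S$. In every case $\varphi\le0$ on at least $m$ members of the family.

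Conversely, let $H\supset L_t$. By (4.3), the data with $z_i\in H$ and the markers with $s_l<t$ together form a cut $A(H,t)$. Taking $t$ large and $H$ disjoint from $S$ shows that the smallest cut size is exactly $m$.

Give independent signs to the added vectors, and let $Y$ be the largest absolute value of a sum of marker signs over a final segment of $\{1,\dots,m\}$. Doob's inequality gives $\mathbb EY\le2\sqrt m$. Let $Z$ be as in Lemma 4.2. For $A=A(H,t)$, (4.4) gives
$$m-Z\le|A|+\sigma(A)\le2\,\#(S^+\cap H)+m-f_S(t)\wedge m+Y.$$
This holds for all $t$ and all $H\supset L_t$, so $T^+\le Z+Y$. Lemma 4.2 yields $\mathbb ET^+\le C_0\sqrt{(d+1)m}+2\sqrt m$. ∎

#### Step 4. Poisson samples

Let $\Pi_\tau=S_N$, where $N$ is Poisson with mean $\tau$ and independent of $(X_i)$. Write $\bar p(y)=HD(y,P)\wedge a$ and
$$W_\tau=\sup_{y\in L}\big|D_{\Pi_\tau}(y)\wedge\tau a-\tau\bar p(y)\big|.$$
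A random half of $\Pi_{2\tau}$ has the law of $\Pi_\tau$. Lemma 4.3 with $m=2\tau a$, applied conditionally on $\Pi_{2\tau}$, gives
$$\frac{\mathbb EW_\tau}{\tau}\le\frac{\mathbb EW_{2\tau}}{2\tau}+C_1\sqrt{\frac{da}{2\tau}}.$$
By Property 2.2(4) and bounded convergence, $\mathbb EW_\tau/\tau\to0$ as $\tau\to\infty$. Summing over $\tau,2\tau,4\tau,\dots$, we obtain
$$\mathbb EW_\tau\le C_2\sqrt{d\tau a}\qquad(\tau>0).\tag{4.5}$$

#### Step 5. Concentration by a change of intensity

The next lemma is a two-sided Poisson form of the bicriterion concentration inequality of Alon et al. (2024, Theorem 3). We include a direct proof.

**Lemma 4.4.** *Let $G$ be a bounded measurable function of finite point sets, with $0\le G(S+\{z\})-G(S)\le1$ for all $S$ and $z$. For real $\lambda\ne0$ and $c=(e^\lambda-1)/\lambda$,*
$$\mathbb Ee^{\lambda G(\Pi_\tau)}\le e^{\lambda\mathbb EG(\Pi_{c\tau})},\qquad\mathbb Ee^{\lambda G(S_n)}\le2e^{\lambda\mathbb EG(\Pi_{cn})}.$$

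*Proof.* For bounded $\Psi$, differentiating the Poisson series gives
$$\frac{d}{du}\mathbb E\Psi(\Pi_u)=\mathbb E\int\big[\Psi(\Pi_u+\{z\})-\Psi(\Pi_u)\big]P(dz).$$
Put $G_v(S)=\mathbb EG(S+\Pi_v)$ for deterministic $S$, and $F(u,v)=\mathbb Ee^{\lambda G_v(\Pi_u)}$. Let $\delta(z)=G_v(\Pi_u+\{z\})-G_v(\Pi_u)\in[0,1]$. Then $F$ has the continuous partial derivatives
$$\partial_uF=\mathbb E\Big[e^{\lambda G_v(\Pi_u)}\!\int(e^{\lambda\delta}-1)\,dP\Big],\qquad\partial_vF=\mathbb E\Big[e^{\lambda G_v(\Pi_u)}\!\int\lambda\delta\,dP\Big].$$
By convexity, $e^{\lambda\delta}-1\le(e^\lambda-1)\delta=c\lambda\delta$. So $u\mapsto F(u,c(\tau-u))$ is nonincreasing, and $F(\tau,0)\le F(0,c\tau)$. This is the first inequality.

The second follows because $j\mapsto\mathbb Ee^{\lambda G(S_j)}$ is monotone and $n$ is a median of the Poisson law with mean $n$. ∎

#### Step 6. End of the proof

Put $k=na$. Let $G_+(S)$ and $G_-(S)$ be the supremum and the infimum over $y\in L$ of $D_S(y)\wedge k-n\bar p(y)$. Both satisfy the hypotheses of Lemma 4.4, and
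$$n\Delta_n(a)=\max\{G_+(S_n),-G_-(S_n)\}.$$
Comparing truncation at $k$ with truncation at $ck$ gives
$$G_+(\Pi_{cn})\le(c-1)k+W_{cn}\quad(c\ge1),\qquad G_-(\Pi_{cn})\ge(c-1)k-W_{cn}\quad(c\le1).$$
We have $c\le2$ when $\lambda\le1$. Put $C_3=\sqrt2\,C_2$. Then Lemma 4.4 and (4.5) give
$$\mathbb Ee^{\lambda G_+(S_n)}\le2\exp\big(k(e^\lambda-1-\lambda)+\lambda C_3\sqrt{dk}\big)\qquad(0<\lambda\le1),\tag{4.6}$$
$$\mathbb Ee^{-\lambda G_-(S_n)}\le2\exp\big(k\lambda^2/2+\lambda C_3\sqrt{dk}\big)\qquad(\lambda>0).\tag{4.7}$$
In (4.7) we used $e^{-\lambda}-1+\lambda\le\lambda^2/2$.

Since $n\Delta_n(a)\le k$, we may assume $0<r\le k$. Apply Markov's inequality with $\lambda=\log(1+r/k)$ in (4.6) and with $\lambda=r/k$ in (4.7). The inequality $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$ then gives (3.1) with constant $C_3$. Integration over $0\le r\le k$ gives $\mathbb E\,n\Delta_n(a)\le C_3\sqrt{dk}+6\sqrt k$. We take $C=C_3+6$.

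For (3.2), put $p=HD(y,P)$. Since $\mathbb E\,HD(y,P_n)\le p$,
$$\mathbb E|HD(y,P_n)-p|\le2\,\mathbb E\big(p-HD(y,P_n)\big)_+.$$
The right side is $0$ if $p=0$. Otherwise it is at most $2\mathbb E\Delta_n(p)$, for any line through $y$. ∎

We record a maximal form of the lower bound. Let
$$\Delta_n^-(a)=\sup_{y\in L}\big(\bar p(y)-HD(y,P_n)\wedge a\big).$$
By Property 2.2(2), this is a convex function of $P_n$. Since $P_{n+1}$ is the average of its leave-one-out empirical measures, $(\Delta_n^-(a))$ is a reverse submartingale for the exchangeable filtration. Doob's inequality and (4.7) give
$$\mathbb P\Big(\sup_{n\ge n'}\Delta_n^-(a)>\frac{C\sqrt{dn'a}+r}{n'}\Big)\le2\exp\Big(-\frac{r^2}{2n'a}\Big).\tag{4.8}$$

### 4.2 Proof of Theorem 3.2

Fix $0<\eta<1$. Let $\Omega(n,\gamma)$ be the event that $|HD(y,P_n)/HD(y,P)-1|>\eta$ for some $y\in L$ with $HD(y,P)\ge\gamma$. We first show that
$$\mathbb P\big(\Omega(n,\gamma)\big)\le8e^{-\eta^2n\gamma/34}\qquad\text{if }n\gamma\ge16C^2d/\eta^2.\tag{4.9}$$

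For $l\ge0$ put $a_l=2^{l+2}\gamma$. Suppose that $a_l/4\le HD(y,P)<a_l/2$ and $\Delta_n(a_l)\le\eta a_l/4$. Then $HD(y,P_n)<a_l$, so truncation has no effect at $y$, and the relative error there is at most $\eta$. The assumption on $n\gamma$ gives $C\sqrt{dna_l}\le\eta na_l/8$. By (3.1) with $r=\eta na_l/8$,
$$\mathbb P\big(\Delta_n(a_l)>\eta a_l/4\big)\le4u^{2^l},\qquad u=e^{-\eta^2n\gamma/34}.$$
If $u\le1/2$, summing over $l$ proves (4.9). If $u>1/2$, the bound is trivial.

Now put $\theta=1+\eta$. For large $i$, let $n'$ and $n''$ be the first and last integers in the block $[\theta^i,\theta^{i+1})$. Let $\gamma$ be the minimum of $\gamma_n$ over this block, attained at an index in $[2^{j(i)},2^{j(i)+1})$. Then $n'\gamma\ge\kappa_{j(i)}/2\to\infty$, and each $j$ equals $j(i)$ for a bounded number of indices $i$.

By (4.9), (S) and the Borel–Cantelli lemma, almost surely neither $\Omega(n',\gamma)$ nor $\Omega(n'',\gamma)$ occurs for large $i$. For $n'\le n\le n''$ we have $D_{n'}\le D_n\le D_{n''}$. So all the ratios in the theorem eventually lie in $[(1-\eta)/\theta,\ \theta(1+\eta)]$. Let $\eta\downarrow0$ along a sequence. ∎

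### 4.3 Proof of Theorem 3.3

Write $y_n=t_nx$. By Property 2.2(3), $p_n\to0$. Choose $H_n\in\mathcal H_{y_n}$ with $np_n\le nP(H_n)\le np_n+1$.

**Proof of (i).** Sufficiency follows from (3.2). Conversely, if $np_n$ is bounded along a subsequence, then
$$\mathbb P(\rho_n=0)\ge(1-P(H_n))^n\tag{4.10}$$
is bounded away from zero along that subsequence. ∎

For the lower bounds in (ii) and (iii) we use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1), in the following form. For each $\eta>0$ there are $K,\delta>0$ such that every centred binomial variable $B$ with variance $v>0$ satisfies
$$\mathbb P(B\le-r)\ge e^{-(1+\eta)r^2/(2v)}\qquad\text{whenever }K\sqrt v\le r\le\delta v.\tag{4.11}$$

Consider integers $n_j$ with $n_j\ge Mn_{j-1}$, where $M\ge2$, and suppose that $k_j=n_jp_{n_j}\to\infty$. Put
$$B_j=\sum_{n_{j-1}<i\le n_j}\big(\mathbf 1_{H_{n_j}}(X_i)-P(H_{n_j})\big).$$
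Its variance $v_j$ satisfies $(1-1/M+o(1))k_j\le v_j\le(1+o(1))k_j$.

**Lemma 4.5.** *If $\sum_j\mathbb P(B_j\le-r_j)=\infty$, then almost surely*
$$D_{n_j}(y_{n_j})\le k_j+1+2\sqrt{k_j}-r_j\quad\text{for infinitely many }j.$$

*Proof.* Let $B_j'$ be the corresponding sum over $i\le n_{j-1}$. By Chebyshev's inequality, $F_j=\{B_j'\le2\sqrt{k_j}\}$ has probability at least $1/2$ for large $j$. The events $E_j=\{B_j\le-r_j\}$ are independent, and $F_j$ is independent of $(E_i)_{i\ge j}$. Decomposing according to the last $E_j$ that occurs, we get for large $J$
$$\mathbb P\Big(\bigcup_{j=J}^{J'}(E_j\cap F_j)\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{j=J}^{J'}E_j\Big)\xrightarrow[J'\to\infty]{}\frac12.$$
The stated inequality holds on $E_j\cap F_j$, since $D_n(y_n)\le nP_n(H_n)$. So it holds infinitely often with probability at least $1/2$. This event is invariant under finite permutations of $(X_i)$, and the Hewitt–Savage law shows that it has probability one. ∎

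**Proof of (ii).** Sufficiency is Theorem 3.2 with $\gamma_n=p_n$. Suppose that (S) fails.

If $np_n\not\to\infty$, then (4.10) and the Hewitt–Savage law show that almost surely $\rho_n=0$ infinitely often.

If $np_n\to\infty$, take $\varepsilon>0$ for which the series in (S) diverges. It diverges over the even indices or over the odd ones. In each corresponding dyadic block, choose an integer minimising $np_n$. This gives a sequence $(n_j)$ with $M=2$ and $\sum_je^{-\varepsilon k_j}=\infty$. For large $j$ we have $k_j/3\le v_j\le2k_j$.

Take $\eta=1$ in (4.11) and $r_j=bk_j$, where $0<b\le\delta/3$ and $3b^2\le\varepsilon$. For large $j$,
$$\mathbb P(B_j\le-r_j)\ge e^{-3b^2k_j}\ge e^{-\varepsilon k_j}.$$
Lemma 4.5 gives $\liminf\rho_n\le1-b$ almost surely. ∎

**Proof of (iii).** *Lower bound.* Take an integer $M\ge2$ and $0<\eta<1$. Put $n_j=M^j$ and $r_j=(1-\eta)\sqrt{2v_j\log j}$. Since $\log j\sim\log\log n_j=o(k_j)$, inequality (4.11) applies for large $j$. It gives $\mathbb P(B_j\le-r_j)\ge1/j$. By Lemma 4.5, the upper limit in (iii) is almost surely at least $(1-\eta)\sqrt{1-1/M}$. Let $\eta\downarrow0$ and $M\to\infty$.

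*Upper bound.* Fix $\theta\in(1,2)$. There is $n_0$ such that, for $n\ge n_0$, the sequence $p_n$ is nonincreasing and $np_n\ge1$. The integers
$$i(n)=\lfloor\log_\theta n\rfloor,\qquad l(n)=\lfloor\log_\theta(1/p_n)\rfloor$$
are then nondecreasing, with $0\le l(n)\le i(n)$. Split $\{n\ge n_0\}$ into the successive maximal intervals $J_1,J_2,\dots$ on which both are constant. On $J_h$ we have $h-1\le i(n)+l(n)\le2i(n)$. Hence
$$\log\log n\ge\log h-O(1)\qquad(n\in J_h).\tag{4.12}$$

Let $n'\le n''$ be the endpoints of $J_h$, and put
$$a=\theta p_{n'},\qquad k=n''a,\qquad\ell=\log\log n',\qquad r=\theta\sqrt{2k\ell}.$$
We have $n''\le\theta n'$, and $\theta n''p_n\le k\le\theta^3np_n$ for $n\in J_h$. As $h\to\infty$, $\sqrt k=o(r)$ and $r=o(k)$. We claim that
$$\mathbb P\Big(\max_{n\in J_h}|D_n(y_n)-np_n|>\theta^2r\Big)\le e^{-(\theta^2+o(1))\ell}.\tag{4.13}$$

Take $L=\mathbb Rx$ and $h$ large. If $np_n-D_n(y_n)>\theta^2r$ for some $n\in J_h$, then
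$$\Delta_n^-(a)>\frac{\theta r}{n'}\ge\frac{C\sqrt{dn'a}+r}{n'}.$$
By (4.8), this has probability at most $2e^{-\theta^2\ell}$.

For the other direction, let $T$ be the first $n\in J_h$ with $D_n(y_n)-np_n>\theta^2r$, and set $T=\infty$ if there is none. Condition on $T=n$. By (3.2) and Markov's inequality, with probability at least $1/2$ the depth count of $y_n$ in $\{X_{n+1},\dots,X_{n''}\}$ is at least $(n''-n)p_n-4C\sqrt{dk}$. In that case Property 2.2(1) gives
$$D_{n''}(y_n)\ge n''p_n+\theta^2r-4C\sqrt{dk}\ge n''p_n+\theta r.$$
The right side is at most $k/\theta+o(k)\le k$, so the inequality survives truncation at $k$. Thus $n''\Delta_{n''}(a)\ge\theta r>C\sqrt{dk}+r$. By (3.1),
$$\mathbb P(T<\infty)\le8\exp\Big(-\frac{r^2}{2(k+r/3)}\Big)=e^{-(\theta^2+o(1))\ell}.$$
This proves (4.13).

By (4.12), the bounds (4.13) are summable in $h$. Almost surely, therefore, for all large $n$,
$$|D_n(y_n)-np_n|\le\theta^{9/2}\sqrt{2np_n\log\log n}.$$
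Let $\theta\downarrow1$ along a sequence. ∎

## 5 Conclusion

Along a ray, the empirical halfspace depth has the same consistency thresholds as a univariate empirical tail probability, and its absolute error obeys the same law of the iterated logarithm. The distribution enters only through the sequence $np_n$. In finite samples, the dimension contributes a term of order $\sqrt{dp/n}$ at depth $p$, and this order cannot be improved. Example 3.6 shows that uniformity over a plane behaves differently. We leave open a necessary and sufficient condition for uniform ratio consistency over sets of dimension two or more.

## References

Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* 75, 379–423.

Alon, N., Gravin, N., Pollner, T., Rubinstein, A., Wang, H., Weinberg, S. M. and Zhang, Q. (2024). A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. arXiv:2411.11741.

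Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* 31.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8, 863–889.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Burr, M. and Fabrizio, R. (2017). Uniform convergence rates for halfspace depth. *Statist. Probab. Lett.* 124, 33–40.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1803–1827.

Einmahl, J. H. J., Li, J. and Liu, R. Y. (2015). Bridging centrality and extremity: refining empirical data depth using extreme value statistics. *Ann. Statist.* 43, 2738–2765.

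Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 569–590.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185. arXiv:2101.04250.

He, Y. and Einmahl, J. H. J. (2017). Estimation of extreme depth-based quantile regions. *J. R. Stat. Soc. Ser. B* 79, 449–461.

Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp.* 1, 227–244.

Kontorovich, A. and Larsen, K. G. (2026). A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Y., Long, P. M. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 516–527.

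Matoušek, J. (1995). On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14, 365–384.

Singha, S., Kratz, M. and Vadlamani, S. (2023). Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths. arXiv:2306.10789.

Singha, S., Kratz, M. and Vadlamani, S. (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* 2, 523–531.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* 45, 73–88.
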